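# A nonlinear Ornstein theorem for $L^1$ error bounds of partial differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error bound which estimates the $L^1$ distance from a gradient $\nabla u$ to the solutions of $\nabla v\in K$ by a multiple of $\int d(\nabla u,K)$. With one independent variable it holds for every nonempty closed set $K$. With two or more, we prove that it forces the relaxed constraint set to be the sum of a set of Assouad dimension zero and a subspace which leaves some components of $v$ free. In particular, it fails for every compact set of positive dimension. The stronger estimate in which $v$ must be affine holds for some uncountable compact set if and only if there are at least three variables and at least three unknown functions.

**Key Words.** Error bound, Integral functional, Partial differential inclusion, Rank-one convexity, Ornstein's non-inequality.

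**AMS subject classification.** 49J53, 49J45, 35R70.

## 1 Introduction

A standard way to treat a pointwise constraint $\nabla u(x)\in K$ in a variational problem is to add to the cost a multiple of

$$\int_\Omega d_K(\nabla u(x))\,dx,$$

where $\Omega\subset\mathbf R^n$, $u:\Omega\to\mathbf R^m$, and $d_K$ is the distance to a closed set $K$ of $m\times n$ matrices. Let $\mathcal S(K)$ be the set of $v\in W^{1,1}(\Omega,\mathbf R^m)$ with $\nabla v\in K$ a.e. The penalization is exact for all costs which are Lipschitz in $\nabla u\in L^1$ precisely when, for some $\kappa$,

$$\inf_{v\in\mathcal S(K)}\|\nabla u-\nabla v\|_{1}\le\kappa\int_\Omega d_K(\nabla u)\quad\forall u\in W^{1,1}(\Omega,\mathbf R^m).\tag{1}$$

This paper asks which sets satisfy (1).

Jourani and Thibault [17] showed that on $L^1$ local properties of integral functionals have global and convex consequences. Their study of the Aubin property rests on the fact that $\int d_K(y)$ *equals* the distance from $y$ to the integrable selections of $K$. For $n=1$ this is (1) with $\kappa=1$, the simplest case of Filippov's estimate [11]. For $n\ge2$ the selections must also be gradients.

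When all solutions are affine, (1) becomes the rigidity estimate

$$\inf_{A\in K}\|\nabla u-A\|_1\le\kappa\int_\Omega d_K(\nabla u)\quad\forall u\in W^{1,1}(\Omega,\mathbf R^m).\tag{2}$$

Its $L^2$ version for $SO(n)$ is due to Friesecke, James and Müller [13], and Borken [7] has recently studied which submanifolds share that property. In $L^1$, Ornstein [21] showed that linear estimates of Korn type fail, and Conti, Faraco and Maggi [8] disproved (2) for $SO(n)$. Kirchheim and Kristensen [18] derived Ornstein's theorem from an automatic convexity property of positively homogeneous rank-one convex functions. These arguments need homogeneity or a tangent space, and they measure the distance to affine maps. A general set $K$ has no tangent space, and $\mathcal S(K)$ may be very large.

Our main result, Theorem 4.1, holds for every nonempty closed set. If $n\ge2$ and (1) holds, then the zero set $K^\sharp\supset K$ of the quasiconvex envelope of $d_K$ has the form

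$$K^\sharp=K_0+W\otimes\mathbf R^n,$$

where $W$ is a subspace of $\mathbf R^m$ and $K_0$ has Assouad dimension zero. For compact $K$ one has $W=\{0\}$. Thus *no compact set of positive dimension satisfies* (1), whatever its regularity and whatever its solutions.

Dimension zero cannot be replaced by countability. Theorem 5.1 shows that an uncountable compact set satisfying (2) exists if and only if $\min(m,n)\ge3$. We do not classify all zero-dimensional sets satisfying (1).

Section 2 fixes notation. Section 3 extends the automatic convexity of [18] from homogeneous functions to dilation invariant measures, and treats subspaces. The two main theorems are proved in Sections 4 and 5. Section 6 applies them to convex, connected, planar and semialgebraic constraints.

## 2 Background

From now on $n\ge2$, $m\ge1$, $\kappa\ge1$, and $\Omega$ is a bounded connected open set with Lipschitz boundary. The space $M=\mathbf R^{m\times n}$ is Euclidean, $K\subset M$ is nonempty and closed, and $\Lambda$ is the cone of matrices $a\otimes\nu$ of rank at most one. For a subspace $W\subset\mathbf R^m$, we write $L_W=W\otimes\mathbf R^n$ for the matrices whose columns lie in $W$.

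The *Assouad dimension* of a set is the infimum of the $s$ for which there is $C$ such that, for $0<r<R$, each subset of diameter at most $R$ is covered by $C(R/r)^s$ sets of diameter at most $r$. It dominates the Hausdorff dimension.

For a Lipschitz function $g$ on $M$, put

$$Qg(X)=\inf\Big\{\int_{(0,1)^n}g(X+\nabla\varphi):\ \varphi\in C_c^\infty((0,1)^n,\mathbf R^m)\Big\}.$$

One calls $g$ *quasiconvex* if $Qg=g$. We use the following standard facts (see [9, 18]).

- If $Qg$ is finite at one point, it is quasiconvex and has the same Lipschitz bound as $g$.
- A quasiconvex $g$ is *rank-one convex*, that is, convex along lines with direction in $\Lambda$. Also $|R|g(X)\le\int_Rg(X+\nabla\varphi)$ for each rectangular box $R$ and each $R$-periodic $\varphi\in W^{1,1}_{\rm loc}$.
- If $g\ge0$, $u\in C^1(\overline\Omega,\mathbf R^m)$ and $\eta>0$, there is $\varphi\in C_c^\infty(\Omega,\mathbf R^m)$ with

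$$\|\varphi\|_\infty\le\eta,\qquad\int_\Omega g(\nabla u+\nabla\varphi)\le\int_\Omega Qg(\nabla u)+\eta.\tag{3}$$

The *relaxed set* of $K$ is $K^\sharp=\{Qd_K=0\}$. It lies between $K$ and the closed convex hull of $K$.

Let $g$ be Lipschitz and rank-one convex, and let $D\in\Lambda$. If $g(tD)=tg(D)$ for all $t\ge0$, then for each $X$

$$t\mapsto g(X+tD)-tg(D)\ \text{ is nonincreasing on }[0,\infty),\tag{4}$$

because it is convex and bounded there. For the same reason, if $g$ vanishes on one line with direction $D$, then it is constant on every such line.

A *gradient measure* is a finite $M$-valued measure on $\mathbf R^n$ of the form $\mu=Dv$. Equivalently, $\hat\mu(\xi)\in\mathbf C^m\otimes\xi$ for $\xi\ne0$. Since $\hat\mu$ is continuous and $n\ge2$, this gives

$$\mu(\mathbf R^n)=0.\tag{5}$$

We refer to [3] for $BV$ functions. For a box $R$, let $R_\delta=\{x\in R:d(x,\partial R)<\delta\}$. The next lemma is De Giorgi's slicing argument.

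**Lemma 2.1** *Let $y\in W^{1,1}(R,\mathbf R^m)$ and $\delta,\eta>0$. There are $z\in W_0^{1,1}(R,\mathbf R^m)$ and $E\subset R_\delta$ with*

$$\|\nabla z-\mathbf 1_{R\setminus E}\nabla y\|_1\le\delta^{-1}\|y\|_1+\eta.$$

**Proof.** For $0\le i<k$, let $\chi_i=\min\{1,(k\,d(\cdot,\partial R)/\delta-i)_+\}$. With $z=\chi_iy$ and $E=\{\chi_i<1\}$, the left side is at most the integral of $|\nabla y|+k|y|/\delta$ over $\{0<\chi_i<1\}$. These $k$ sets are disjoint. Take $k$ large and choose the best $i$. ■

**Example 2.1** *The set $K=A+L_W$ satisfies (1) with $\kappa=1$. Indeed, take $v(x)=P_Wu(x)+P_{W^\perp}Ax$, where $P_W$ and $P_{W^\perp}$ are the orthogonal projections.*

## 3 Relationships between rank-one convexity and convexity

Let $\mathcal G$ be the set of 1-Lipschitz rank-one convex functions on $M$ vanishing at $0$. It is compact and metrizable for locally uniform convergence. Put $S_rg(X)=g(rX)/r$.

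For a Dirac mass at a positively homogeneous function, the following theorem is due to Kirchheim and Kristensen [18], whose induction we adapt. The use of dilation invariant measures is borrowed from fractal geometry [14].

**Theorem 3.1** *Let $0<\theta<1$ and let $\mathbf P$ be an $S_\theta$-invariant Borel probability on $\mathcal G$. Then $\mathbf P$-almost every $g$ has the following property: for each $D\in\Lambda$ there is a linear function $\ell\le g$ with $\ell(D)=g(D)$.*

**Proof.** Fix $D\in\Lambda\setminus\{0\}$. For each positive integer $k$, convexity gives $S_\theta g(kD)\le g(kD)$. Both sides have the same integral, so they are equal almost surely. Hence $\mathbf P$ is carried by the functions which are linear on $\mathbf R_+D$. For such a function define

$$T_Dg(X)=\lim_{t\to\infty}\big(g(X+tD)-tg(D)\big).$$

By (4), $T_Dg\in\mathcal G$ and $T_Dg\le g$. Moreover,

$$T_Dg(X+sD)=T_Dg(X)+sg(D)\quad\forall X\in M,\ s\in\mathbf R.$$

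Any identity of this form which $g$ satisfies in another direction is inherited by $T_Dg$. The map $T_D$ is Borel and commutes with $S_\theta$, so the image of $\mathbf P$ is again invariant.

Complete $D$ to a basis $D=D_1,\dots,D_{mn}$ of $M$ contained in $\Lambda$. By induction, $\ell=T_{D_{mn}}\cdots T_{D_1}g$ is defined for almost every $g$. It is linear, $\ell\le g$, and $\ell(D)=g(D)$. Apply this to a countable dense subset of $\Lambda$ and use the compactness of $\{\ell:\ell\le g\}$. ■

We recover Ornstein's theorem in the form needed below.

**Corollary 3.1** ([21, 18]) *If $\mathcal A$ is a linear map on $M$ and $\|\nabla w\|_1\le C\|\mathcal A\nabla w\|_1$ for all $w\in C_c^\infty(\mathbf R^n,\mathbf R^m)$, then $\mathcal A$ is injective.*

**Proof.** The function $Q(C|\mathcal A\cdot|-|\cdot|)$ vanishes at $0$ and is positively homogeneous, so it has a linear minorant $\ell$. If $\mathcal AX=0$, then $\ell(\pm X)\le-|X|$, whence $X=0$. ■

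*What happens for a subspace which contains many integrable gradients?*

**Proposition 3.1** *Let $L\subset M$ be a subspace spanned by $L\cap\Lambda$. Suppose that for all $w\in C_c^\infty(\mathbf R^n,\mathbf R^m)$*

$$\inf\{|Dw-\mu|(\mathbf R^n):\ \mu\text{ an }L\text{-valued gradient measure}\}\le\kappa\int d_L(\nabla w).\tag{6}$$

*Then $L=L_W$ for some $W$.*

**Proof.** We first treat $n=2$, without the spanning assumption. Write the projection of $\nabla w$ onto $L^\perp$ as $\mathcal Bw=B_1\partial_1w+B_2\partial_2w$. By Kronecker's reduction of matrix pencils [15, Chapter XII], real changes of basis in $\mathbf R^m$ and $L^\perp$ turn $\mathcal B$ into a direct sum of:

- an operator $\mathcal B_0$ whose symbol is injective for almost every $\xi$;
- operators $(w_0,\dots,w_k)\mapsto(\partial_1w_{i-1}+\partial_2w_i)_{1\le i\le k}$, where $k=0$ means a component on which $\mathcal B$ vanishes.

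Each summand inherits (6), with another constant.

A gradient measure $Dv$ with $\mathcal B_0v=0$ vanishes, by Fourier transformation. Corollary 3.1 then shows that $\mathcal B_0$, regarded as a linear map on matrices, is injective.

In a summand with $k\ge1$, take $w=(\varphi,0,\dots,0)$. By (6) there is $z$ with $\partial_1z_0+\partial_2z_1=\partial_1\varphi$ and $|Dz|(\mathbf R^2)\le C\|\partial_1\varphi\|_1$. Sobolev's inequality bounds $z$, up to a constant, in $L^2$. Therefore

$$\Big|\int\psi\,\partial_1\varphi\Big|\le C\|\partial_1\varphi\|_1\|\nabla\psi\|_2\quad\forall\varphi,\psi\in C_c^\infty(\mathbf R^2).$$

Taking for $\partial_1\varphi$ the mollifications of $\delta_0-\delta_{e_1}$ gives $|\psi(0)-\psi(e_1)|\le C\|\nabla\psi\|_2$, which is false in the plane. So only $k=0$ occurs, and $L=W\otimes\mathbf R^2$.

Now let $n>2$ and let $\Pi$ be a two-dimensional subspace. Write $x=(x',x'')\in\Pi\times\Pi^\perp$. Apply (6) to $w(x')\chi(x'')$, where $\chi\ge0$, $\int\chi=1$ and $\|\nabla\chi\|_1$ is arbitrarily small, and push the measures forward to $\Pi$. This restricts their Fourier transforms to $\Pi$ and does not increase total variation. Hence $L\cap(\mathbf R^m\otimes\Pi)$ satisfies (6) on $\Pi$, and so equals some $W_\Pi\otimes\Pi$.

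It follows that $\{a:a\otimes\nu\in L\}$ is the same subspace $W$ for all $\nu\ne0$. The spanning assumption gives $L=L_W$. ■

## 4 Structure of the sets admitting an error bound

**Theorem 4.1** *Let $n\ge2$ and let the nonempty closed set $K$ satisfy (1). Then there are a subspace $W\subset\mathbf R^m$ and a closed set $K_0\subset L_W^\perp$ of Assouad dimension zero such that $K^\sharp=K_0+L_W$. If $K$ is compact, then $K^\sharp$ and $K$ have Assouad dimension zero.*

We will show that:

- a relaxed form of (1) passes to all limits of rescalings of $K$;
- at most scales, $K^\sharp$ lies near a cone which is pointed modulo some $L_W$;
- the subspace $W$ does not depend on the point or on the scale.

The first lemma adapts the blow-up method of [2, 12] to varying integrands.

**Lemma 4.1** *Let $p_j\ge0$ be 1-Lipschitz quasiconvex functions converging pointwise to $p$. Let $O$ be open and let $y_j\in W^{1,1}(O,\mathbf R^m)$ converge in $L^1$ to $v\in BV(O,\mathbf R^m)$, with $p_j(\nabla y_j)=0$ a.e. Then $p(\nabla v)=0$ a.e. If also $p_j(0)=0$ for all $j$, then $P=dDv/d|Dv|$ satisfies $p(P)=0$ almost everywhere for $|D^sv|$.*

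**Proof.** Let $g\ge0$ be 1-Lipschitz and quasiconvex, with $g(\nabla y)=0$ on a box $R$. Let $\bar y$ be Lipschitz, with $\bar y(x)-Xx$ being $R$-periodic. Lemma 2.1, applied to $y-\bar y$, and quasiconvexity give

$$|R|\,g(X)\le\int_{R_\delta}g(\nabla\bar y)+\delta^{-1}\int_R|y-\bar y|.\tag{7}$$

At almost every $x$, the affine function $\bar y$ tangent to $v$ satisfies $\int_R|v-\bar y|=o(r^{n+1})$ on the cube $R$ of centre $x$ and side $r$. Use (7) with $g=p_j$, $y=y_j$ and $\delta=r/4$. Letting $j\to\infty$ and then $r\to0$ gives $p(\nabla v(x))=0$.

At $|D^sv|$-almost every $x$, one has $|Dv|(B(x,r))/r^n\to\infty$, the point $x$ is a Lebesgue point of $P$ for $|Dv|$, and $P(x)=a\otimes\nu$ with unit vectors $a,\nu$. The last assertion is Alberti's rank-one theorem [1].

The first property allows us to choose $r_k\to0$ such that $|Dv|(B(x,r_k/2))/|Dv|(B(x,r_k))$ stays bounded away from zero. Put $t_k=|Dv|(B(x,r_k))/r_k^n$. For suitable constants $c_k$, a subsequence of

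$$v_k=\frac{v(x+r_k\,\cdot)-c_k}{r_kt_k}$$

converges in $L^1(B(0,1))$. The derivative of the limit is $a\otimes\nu$ times a nonzero positive measure. We may thus write the limit as $z\mapsto a\psi(\nu\cdot z)$, with $\psi$ nondecreasing and nonconstant.

Choose continuity points $\alpha<\beta$ with $\psi(\alpha)<\psi(\beta)$, and a box $R\Subset B(0,1)$ with two faces on $\nu\cdot z=\alpha$ and $\nu\cdot z=\beta$. Let $\psi_\varepsilon$ be a mollification of $\psi$. On $R$, the function $\bar y(z)=a\psi_\varepsilon(\nu\cdot z)$ is admissible in (7) with $X=s_\varepsilon P(x)$, where

$$s_\varepsilon=\frac{\psi_\varepsilon(\beta)-\psi_\varepsilon(\alpha)}{\beta-\alpha}\longrightarrow s>0.$$

Take $g=S_{t_k}p_j$ and rescale $y_j$ in the same way as $v$. We have $g\le|\cdot|$. Once $t_ks_\varepsilon\ge1$, convexity gives $g(X)\ge s_\varepsilon p_j(P(x))$. Letting $j\to\infty$, we obtain

$$|R|\,s_\varepsilon\,p(P(x))\le\int_{R_\delta}\psi_\varepsilon'(\nu\cdot z)\,dz+\delta^{-1}\int_R|v_k-\bar y|.$$

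Let $k\to\infty$, $\varepsilon\to0$ and $\delta\to0$, in this order. The derivative of $\psi(\nu\cdot z)$ does not charge $\partial R$, so the right side tends to zero. ■

In the rest of this section $K$ satisfies (1), and $q=Qd_K$. For $A\in K^\sharp$ and $r>0$, put $q_{A,r}(X)=q(A+rX)/r$. Let $\mathcal T\subset\mathcal G$ be the closure of these functions. It is compact and invariant under every $S_r$.

**Lemma 4.2** *(a) One has $d_{K^\sharp}\le\kappa q$. If $p\in\mathcal T$ and $p(X)=0$, then $p(X+\cdot)\in\mathcal T$.*

*(b) For $p\in\mathcal T$ and $w\in C_c^\infty(\mathbf R^n,\mathbf R^m)$, there is a gradient measure $\mu$ such that*

$$|Dw-\mu|(\mathbf R^n)\le\kappa\int p(\nabla w),\qquad\ell(\mu)=0\ \text{ for every linear }\ell\le p.$$

**Proof.** (a) Let $u(x)=Xx$. By (3) and (1), there are $\varphi_j\to0$ uniformly and $y_j\in\mathcal S(K)$ such that $z_j=y_j-u-\varphi_j$ satisfies

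$$\|\nabla z_j\|_1\le\kappa|\Omega|q(X)+1/j.$$

After adding constants and extracting a subsequence, $z_j\to z$ in $L^1$, with $|Dz|(\Omega)\le\kappa|\Omega|q(X)$. Lemma 4.1 gives $X+\nabla z\in K^\sharp$ a.e. Hence $d_{K^\sharp}(X)\le\kappa q(X)$.

If $p_j=q_{A_j,r_j}\to p$ and $p(X)=0$, this inequality provides zeros $X_j\to X$ of $p_j$. Then $q_{A_j+r_jX_j,r_j}\to p(X+\cdot)$.

(b) Assume $0\in\Omega$ and let $p_j=q_{A_j,r_j}\to p$. The set $K_j=(K-A_j)/r_j$ satisfies (1) on $j\Omega$ with the same $\kappa$, and $Qd_{K_j}=p_j$. Repeat the construction of (a) with $u=w$. It gives maps $y_j$ with $p_j(\nabla y_j)=0$ which converge in $L^1_{\rm loc}(\mathbf R^n)$ to some $v$, and $\mu=Dv$ satisfies the required bound.

If $\ell\le p$, Lemma 4.1 shows that $\ell(\mu)$ is a nonpositive measure. By (5) it is zero. ■

Let $\mathcal P$ be the set of $p\in\mathcal T$ for which there are a subspace $W\subset\mathbf R^m$ and a linear function $\ell$, with $|\ell|\le\kappa+1$, such that

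$$p\le d_{L_W},\qquad d_{L_W}+\ell\le\kappa p.\tag{8}$$

This set is compact. From (8) we get

$$2d_{L_W}(X)\le\kappa\big(p(X)+p(-X)\big).\tag{9}$$

So $L_W$ is the largest subspace on which $p$ vanishes, and we may write $W=W(p)$.

**Lemma 4.3** *Let $0<\theta<1$ and let $\mathcal U\subset\mathcal T$ be a relatively open set containing $\mathcal P$. Then*

$$\lim_{N\to\infty}\ \sup_{p\in\mathcal T}\ \frac1N\#\{0\le i<N:\ S_{\theta^i}p\notin\mathcal U\}=0.$$

*In particular, for each $p\in\mathcal T$, some limit of $S_{r_i}p$ with $r_i\to0$ belongs to $\mathcal P$.*

**Proof.** If the assertion failed, a weak limit of empirical measures of orbits would be an invariant probability charging the closed set $\mathcal T\setminus\mathcal U$. So it suffices to show that every $S_\theta$-invariant probability $\mathbf P$ on $\mathcal T$ is carried by $\mathcal P$.

Let $p\in\mathcal T$ have the property of Theorem 3.1. Let $L'$ be the intersection of the kernels of its linear minorants, and let $L$ be the span of $L'\cap\Lambda$. Then $p$ vanishes on $L'\cap\Lambda$. It is therefore invariant under translations by $L$, and $p\le d_L$.

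The measure $\mu$ of Lemma 4.2(b) is $L'$-valued. The real and imaginary parts of $\hat\mu(\xi)$ thus lie in $L'\cap\Lambda$, so $\mu$ is $L$-valued. Consequently $L$ satisfies (6), and Proposition 3.1 gives $L=L_W$. We have obtained

$$p\le d_{L_W},\qquad\int d_{L_W}(\nabla w)\le\kappa\int p(\nabla w)\quad\forall w\in C_c^\infty.\tag{10}$$

The pairs $(p,W)$ satisfying (10) form a compact set. Also $p$ determines $W$: if $W'$ is another choice, testing with $W'$-valued maps gives $W'\subset W$, and conversely. Hence these $p$ form a compact invariant set of full measure, on which $W$ depends continuously on $p$.

On this set define $f_p=Q(\kappa p-d_{L_W})$. By (10), $f_p(0)=0$, so $f_p/(\kappa+1)\in\mathcal G$. The map $p\mapsto f_p$ commutes with $S_\theta$. It is Borel, since each $f_p(X)$ is an infimum of continuous functions of $p$.

Apply Theorem 3.1 to the image of $\mathbf P$. For almost every $p$ there is a linear $\ell\le f_p\le\kappa p-d_{L_W}$, which proves (8). ■

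**Proof of Theorem 4.1.** For each $A\in K^\sharp$, choose $p_A\in\mathcal P$ which is a limit of $q_{A,r_i}$ with $r_i\to0$, and put $W_A=W(p_A)$. By convexity,

$$p_A(D)=\inf_{r>0}q_{A,r}(D)\quad\forall D\in\Lambda.$$

So (9) gives, for all $r>0$ and $a\in\mathbf R^m$,

$$2d(a,W_A)\le\kappa\big(q_{A,r}(a\otimes e_1)+q_{A,r}(-a\otimes e_1)\big).\tag{11}$$

Let $k=\max\{\dim W(p):p\in\mathcal P\}$ and $U=\{A\in K^\sharp:\dim W_A=k\}$.

*Step 1: $U$ is nonempty and open in $K^\sharp$, and $A\mapsto W_A$ is continuous on $U$.* If $q_{A_j,r_j}\to p\in\mathcal P$, then (11) gives $d(a,W_{A_j})\to0$ for every $a\in W(p)$. Hence $U\ne\emptyset$.

If $A_j\to A$ in $K^\sharp$, use (11) at $A_j$, and let $j\to\infty$ and then $r\to0$. This gives $d(a,W_{A_j})\to0$ for every $a\in W_A$. Openness and continuity follow from the maximality of $k$.

*Step 2: if $A\in U$, $D\in\Lambda$ and $p_A(D)=0$, then $D\in L_{W_A}$.* The function $p_A$ vanishes on $\mathbf R_+D+L_{W_A}$. By Lemmas 4.2(a) and 4.3, some blow-up $p'$ of $p_A(D+\cdot)$ lies in $\mathcal P$. It vanishes on $\mathbf RD+L_{W_A}$, so this subspace is contained in $L_{W(p')}$. Maximality of $k$ forces $W(p')=W_A$.

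*Step 3: if $A\in U$, then $K^\sharp$ contains a neighbourhood of $A$ in $A+L_{W_A}$.* Fix a unit vector $\nu$. The slice

$$\Sigma=\{a\in\mathbf R^m:A+a\otimes\nu\in K^\sharp\}$$

is closed and convex, since $q$ is convex on $A+\mathbf R^m\otimes\nu$. Step 2 gives $\Sigma\subset W_A$.

For $a\in W_A$, the vector field $X\mapsto(P_{W_X}a)\otimes\nu$ is continuous on the locally compact set $U$. It belongs to the contingent cone of $U$ at each point, because $d_{K^\sharp}\le\kappa q$. Under these conditions Nagumo's theorem [4, Chapter 1] provides a local integral curve in $U$ starting at $A$. Thus $a$ is tangent to $\Sigma$ at $0$. Since $\Sigma$ is convex and $a$ is arbitrary, $0$ is interior to $\Sigma$ in $W_A$.

Choose $\varrho>0$ with $K^\sharp\cap B(A,\varrho)\subset U$. If $a\in\Sigma$ and $|a|<\varrho$, the same argument applies at $A'=A+a\otimes\nu$, whose slice is $\Sigma-a$. Hence $W_{A'}=W_A$ and $a$ is interior to $\Sigma$. By connectedness, $\Sigma\supset W_A\cap B(0,\varrho)$.

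Using $\nu=e_1,\dots,e_n$ in succession, we get $A+\sum a_i\otimes e_i\in K^\sharp$ whenever $a_i\in W_A$ and $\sum|a_i|<\varrho$.

*Step 4: splitting.* Fix $A\in U$, and put $W=W_A$ and $E=A+L_W$. Suppose that $E\not\subset K^\sharp$. By Step 3, the interior $G$ of $K^\sharp\cap E$ in $E$ is nonempty. So there is a ball of $E$, contained in $G$, with a boundary point $B\in K^\sharp\setminus G$.

The function $p_B$ vanishes on a half-space of $L_W$, hence on a subspace of dimension $kn-1$. That subspace lies in $L_W\cap L_{W_B}=L_{W\cap W_B}$. Since $kn-1>(k-1)n$, we get $W_B=W$ and $B\in U$. Step 3 then gives $B\in G$, a contradiction.

Thus $q$ vanishes on $E$ and is invariant under translations by $L_W$. It follows that $K^\sharp=K_0+L_W$ with $K_0=K^\sharp\cap L_W^\perp$, and that $W(p)=W$ for all $p\in\mathcal P$.

*Step 5: dimension.* Fix $0<\theta<1$. Call $A\in K_0$ *good at scale $r$* if there is a linear $\ell_A$ with $|\ell_A|\le\kappa+1$ such that

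$$\ell_A(B-A)\le-\tfrac12|B-A|\quad\text{for }B\in K_0,\ \theta r\le|B-A|\le r.$$

By (8), this holds whenever $q_{A,r}$ is within $\theta/(2\kappa)$ of an element of $\mathcal P$ on the unit ball. By Lemma 4.3, each $A$ is good at all but $\varepsilon_NN$ of the scales $R\theta^i$, $0\le i<N$. Here $\varepsilon_N\to0$, independently of $A$ and $R$.

Partition $\{|\ell|\le\kappa+1\}$ into $N_0$ sets of diameter less than 1. The number $N_0$ does not depend on $\theta$. If $A$ and $B$ are good at scale $r$ and $\theta r\le|A-B|\le r$, adding their inequalities gives $|\ell_A-\ell_B|\ge1$. So a set of diameter at most $r$, all of whose points are good at scale $r$, splits into $N_0$ sets of diameter at most $\theta r$. An arbitrary set of diameter at most $r$ splits into $N_1=N_1(\theta)$ such sets.

Take a subset of $K_0$ of diameter at most $R$. Divide it into at most $2^N$ classes according to which of the scales $R\theta^i$ are good, and subdivide each class scale by scale. We obtain at most

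$$(2N_0)^NN_1^{\varepsilon_NN}$$

sets of diameter at most $R\theta^N$. The Assouad dimension of $K_0$ is therefore at most $\log(2N_0)/\log(1/\theta)$. Let $\theta\to0$.

Finally, if $K$ is compact, so is $K^\sharp$, and $W=\{0\}$. ■

## 5 Existence and nonexistence of uncountable rigid sets

*Can a set of dimension zero be uncountable and still satisfy the estimate?* The answer depends on the size of the matrices.

**Theorem 5.1** *Let $n\ge2$.*

*(a) If $\min(m,n)\le2$, every closed set satisfying (2) is countable.*

*(b) If $\min(m,n)\ge3$, some Cantor set contained in a line of $M$ satisfies (2).*

Part (a) is a dual form of the staircase construction of [8], combined with a category argument.

**Proof of (a).** Suppose that $K$ is uncountable, and let $K'\subset K$ be a nonempty perfect set. For $V$ in a countable base of the unit sphere of $M$ and $r>0$ rational, let $F_{V,r}$ be the set of $A\in K'$ for which no $B\in K'$ satisfies $0<|B-A|<r$ and $(B-A)/|B-A|\in V$. These sets are closed. By Baire's theorem, some $A\in K'$ lies on none of their boundaries relative to $K'$.

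Choose $B_i\to A$ in $K'\setminus\{A\}$ with $(B_i-A)/|B_i-A|\to X$. Then $-X$ is also such a limiting direction. Otherwise $A$ would be interior to some $F_{V,r}$ with $-X\in V$, whereas $B_i\notin F_{V,r}$ for large $i$.

Apply (2) to $Ax+w(x)$, with $w$ supported in at most half of $\Omega$. The triangle inequality and a rescaling give

$$\|\nabla w\|_1\le3\kappa\int d_K(A+\nabla w)\quad\forall w\in C_c^\infty.$$

So $f=Q(3\kappa d_K(A+\cdot)-|\cdot|)$ vanishes at $0$, and $f(B-A)\le-|B-A|$ for $B\in K$. Hence $f$ has blow-ups $g_+$ and $g_-$ at $0$ with $g_\pm(\pm X)\le-1$. On $\Lambda$, both equal $s(D)=\lim_{t\downarrow0}f(tD)/t$.

Since $X$ has rank at most two, $X=D_1-D_2$ with $D_1,D_2\in\Lambda$. By (4),

$$s(D_1)=g_+(X+D_2)\le-1+s(D_2),\qquad s(D_2)=g_-(-X+D_1)\le-1+s(D_1).$$

Adding these inequalities gives a contradiction. ■

For (b) we need to lower large gradients to nearly rank-one values, at almost no cost in any sublinear function. The following proposition does this. It is a quantitative relative of Alberti's theorem and of Bouchitté's vanishing mass conjecture, for which see [16]. Truncation by local averaging was used by Müller [20].

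**Proposition 5.1** *For each $\eta>0$ there is $H\ge1$ with the following property. Given $\tau>0$ and a compactly supported Lipschitz map $w:\mathbf R^n\to\mathbf R^m$, there are another such map $\tilde w$ and a measurable set $O$ for which:*

*(i) $\nabla\tilde w=\nabla w$ a.e. outside $O$, $|\nabla\tilde w|\le H\tau$ a.e., and $\tau|O|\le\eta\|\nabla w\|_1$;*

*(ii) $\int_O\phi(\nabla\tilde w)\le\int_O\phi(\nabla w)+\eta\|\nabla w\|_1$ for every 1-Lipschitz sublinear $\phi$;*

*(iii) $\int_Od_\Lambda(\nabla\tilde w)\le\eta\|\nabla w\|_1$.*

We first recall a consequence of Calderón–Zygmund theory [22]. Let $P\in M$ have rank at least two, and let $\pi$ be the projection onto $P^\perp$. The map $a\mapsto\pi(a\otimes\xi)$ is injective for $\xi\ne0$. Hence

$$\nabla z=\mathcal K\pi\nabla z\tag{12}$$

for compactly supported $z$, where $\mathcal K$ is a Fourier multiplier which is homogeneous of degree zero and smooth off the origin. It is of weak type $(1,1)$ and bounded on $L^r$ for $1<r<\infty$.

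Fix a probability density $\rho\in C_c^\infty(B)$, where $B=B(0,1)$. The argument of the next lemma is that of De Philippis and Rindler [10].

**Lemma 5.1** *For each $\delta>0$ there is $c\ge1$ such that every Lipschitz map $y$ on $B$, with $a=|B|^{-1}\int_B|\nabla y|$, satisfies*

$$d_\Lambda\Big(\int\rho\nabla y\Big)\le\delta a+c\Big(\int\rho|\nabla y|-\Big|\int\rho\nabla y\Big|+\int_{\{|\nabla y|\le ca\}}\rho|\nabla y|\Big).$$

**Proof.** Suppose that $y_k$ violates the inequality with $c=k$. Normalize so that $a=1$ and $\int_By_k=0$. The bracket tends to zero. Along a subsequence, $y_k\to y$ in $L^1(B)$ with $y\in L^{n/(n-1)}$, and $\int\rho\nabla y_k\to sP$ with $s>0$, $|P|=1$ and $P\notin\Lambda$.

The first two terms of the bracket give $\int\rho(|\nabla y_k|-P\cdot\nabla y_k)\to0$. Since $|\pi X|^2\le2|X|(|X|-P\cdot X)$, we get $\rho\pi\nabla y_k\to0$ in $L^1$. The last term of the bracket and Chebyshev's inequality give $\rho\nabla y_k\to0$ in measure.

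Thus $\pi\nabla(\rho y_k)\to g=\pi(y\otimes\nabla\rho)$ in $L^1$. By (12), $\nabla(\rho y_k)\to\mathcal Kg$ both in measure and in distributions. The limit in measure is also $y\otimes\nabla\rho$. Hence $\rho\nabla y_k\to0$ in distributions, which contradicts $s>0$. ■

**Proof of Proposition 5.1.** Here $C$ depends only on $m$, $n$ and $\rho$.

*One truncation.* Let $u$ be Lipschitz with compact support, $t>0$ and $0<\varepsilon<1/2$. Let $G$ be the closed set where the centred maximal function of $|\nabla u|$ is at most $t$. Its complement $G^c$ is bounded and has measure at most $C\|\nabla u\|_1/t$. Put $r=\varepsilon d_G$ and

$$Tf(x)=\int_B\rho(y)f(x+r(x)y)\,dy.$$

Define $T'$ in the same way, with the uniform density on $B$.

Each map $x\mapsto x+r(x)y$ is a bi-Lipschitz bijection of $\mathbf R^n$ which fixes $G$ and has Jacobian in $[1-\varepsilon,1+\varepsilon]$. Therefore

$$\Big|\int_{G^c}Tf-\int_{G^c}f\Big|\le2\varepsilon\int_{G^c}|f|,\qquad|\nabla Tu-T\nabla u|\le\varepsilon T|\nabla u|.\tag{13}$$

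The first inequality also holds for $T'$. Comparison with a ball centred at a nearest point of $G$ gives $T'|\nabla u|\le(2/\varepsilon)^nt$ on $G^c$. So $Tu$ has compact support, equals $u$ on $G$, and satisfies $|\nabla Tu|\le C\varepsilon^{-n}t$.

From (13) and Jensen's inequality we get, for $\phi$ as in (ii),

$$\int\phi(\nabla Tu)\le\int\phi(\nabla u)+4\varepsilon\|\nabla u\|_1,\tag{14}$$

$$\Delta:=\int(T|\nabla u|-|T\nabla u|)\le\|\nabla u\|_1-\|\nabla Tu\|_1+4\varepsilon\|\nabla u\|_1.\tag{15}$$

*Iteration.* By scaling, assume $\tau=\|\nabla w\|_1=1$. Take $c$ from Lemma 5.1 with $\delta=\eta/8$. For a large integer $N$, set

$$\varepsilon=N^{-2},\qquad h=c(2/\varepsilon)^n,\qquad t_1=1/\varepsilon,\qquad t_{i+1}=ht_i/\varepsilon.$$

Let $w_{N+1}=w$. For $i=N,\dots,1$, let $w_i$ be the truncation of $w_{i+1}$ at height $t_i$. Denote by $O_i$ and $\Delta_i$ the corresponding set $G^c$ and quantity (15).

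By (14), $\|\nabla w_i\|_1\le2$ for all $i$. The set $O_i'=\bigcup_{i\le l\le N}O_l$ has measure at most $C/t_i$, and $\nabla w_i=\nabla w$ a.e. outside it. Hence

$$b_i:=\int_{O_i\cap\{|\nabla w_{i+1}|\le ht_i\}}|\nabla w_{i+1}|\le\varepsilon t_i|O_i|+ht_i|O'_{i+1}|+\int_{\{\varepsilon t_i<|\nabla w|\le ht_i\}}|\nabla w|.$$

The first two terms on the right are at most $C\varepsilon$, and the sets in the last term are disjoint. Together with (15), this gives $\sum_i(\Delta_i+b_i)\le C$. Choose $i$ with $\Delta_i+b_i\le C/N$, and put $\tilde w=w_i$ and $O=O_i'$.

For large $N$, (i) holds with $H=C\varepsilon^{-n}t_N$, and (ii) follows by summing (14). For (iii), apply Lemma 5.1 to $w_{i+1}$ on each ball $B(x,r(x))$, $x\in O_i$. There $ca\le ht_i$. Integrating in $x$ and using (13), we find

$$\int_{O_i}d_\Lambda(\nabla w_i)\le4\delta+c(\Delta_i+2b_i)+4\varepsilon.$$

On $O\setminus O_i\subset O'_{i+1}$ we have $|\nabla w_i|\le t_i$, so this set contributes at most $C\varepsilon$. This proves (iii) for large $N$. ■

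**Proof of Theorem 5.1(b).** *Step 1: two sublinear functions which agree on $\Lambda$.* Regard $3\times3$ matrices as upper left blocks in $M$, and let $J=I_3/\sqrt3$. Define

$$\phi_\pm(X)=3^{-1/2}\max\{V\cdot X:\ V\in O(3),\ \operatorname{tr}V=\mp1\}.$$

These functions are sublinear and 1-Lipschitz, and

$$\phi_\pm(X)=-|X|/3\quad\text{for }X\in\pm\mathbf R_+J.\tag{16}$$

Given unit vectors $a,b\in\mathbf R^3$, take a reflection of a plane containing them which sends $b$ to $a$. Extend it by $+1$ or by $-1$ on the normal line. We obtain orthogonal matrices of both traces with $V\cdot(a\otimes b)=1$. Hence $\phi_+=\phi_-$ on $\Lambda$, and

$$|\phi_+-\phi_-|\le2d_\Lambda.\tag{17}$$

*Step 2: the set.* Let $\eta_j=2^{-j}/100$ for $j\ge1$, with constants $H_j$ from Proposition 5.1. Put $\lambda_1=1$, $\lambda_{j+1}=\lambda_j/(12H_j)$ and $\tau_j=4\lambda_{j+1}$, so that $H_j\tau_j=\lambda_j/3$. Define

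$$K=\Big\{\sum_{j\ge1}\omega_j\lambda_jJ:\ \omega_j\in\{0,1\}\Big\}.$$

We claim that for $A\in K$ and compactly supported $w\in W^{1,1}$,

$$\|\nabla w\|_1\le18\int d_K(A+\nabla w).\tag{18}$$

By density we may take $w$ Lipschitz. Let $\phi_j=\phi_+$ if the $j$th digit of $A$ is 0, and $\phi_j=\phi_-$ otherwise. Fix $N$, put $F_N=\phi_N$, and define for $j<N$

$$F_j(X)=\begin{cases}\phi_j(X)&\text{if }|X|>H_j\tau_j,\\ |X|&\text{if }\tau_j<|X|\le H_j\tau_j,\\ F_{j+1}(X)&\text{if }|X|\le\tau_j.\end{cases}$$

Then $|F_j|\le|\cdot|$, and $F_j(X)\ge F_{j+1}(X)$ for $|X|\le H_j\tau_j$. By (17), we also have everywhere

$$F_j\ge\phi_j-2\tau_j,\qquad F_{j+1}\le\phi_j+2d_\Lambda+2\tau_j.$$

Apply Proposition 5.1 with $\eta_j$ and $\tau_j$. Use $F_j\ge F_{j+1}$ outside $O$ and the last two inequalities on $O$. This gives

$$\int F_j(\nabla w)\ge\int F_{j+1}(\nabla\tilde w)-7\eta_j\|\nabla w\|_1,\qquad\|\nabla\tilde w\|_1\le(1+\eta_j)\|\nabla w\|_1.$$

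Iterate from $j=1$ to $N-1$. The integral of $\phi_N$ on a compactly supported gradient is nonnegative. Therefore $\int F_1(\nabla w)\ge-\frac16\|\nabla w\|_1$.

As $N\to\infty$, $F_1$ converges pointwise to a function $F$ with $|F|\le|\cdot|$, which equals $\phi_j$ on $\{\lambda_j/3<|X|\le4\lambda_j\}$. By dominated convergence,

$$\int F(\nabla w)\ge-\tfrac16\|\nabla w\|_1.$$

Thus (18) will follow from

$$F(X)\le-\tfrac13|X|+3d_K(A+X).\tag{19}$$

This is clear if $d_K(A+X)\ge|X|/2$. Otherwise let $Y$ be a point of $K-A$ nearest to $X$. Then $Y\ne0$. Let $j$ be the first digit at which $A+Y$ and $A$ differ. We have $2\lambda_j/3\le|Y|\le4\lambda_j/3$, and hence $\lambda_j/3<|X|<4\lambda_j$. By (16) and the choice of $\phi_j$,

$$F(X)=\phi_j(X)\le-\tfrac13|Y|+|X-Y|,$$

which gives (19).

*Step 3: an interior estimate.* Let $R=(-1,1)^n$, $u\in W^{1,1}(R,\mathbf R^m)$ and $e=\int_Rd_K(\nabla u)$. Let $\pi$ be the projection onto $J^\perp$, so that $\|\pi\nabla u\|_1\le e$. We first check that for some $s\in\mathbf R$ and $b\in\mathbf R^m$,

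$$\|u-sJx-b\|_{L^1(R)}\le Ce.\tag{20}$$

For $i>3$, Poincaré's inequality puts $u_i$ within $Ce$ of a constant. Fix $\vartheta\in C_c^\infty(-1,1)$ of integral 1. For $i\le3$, let $U_i(x_i)$ be the average of $u_i$ in the other variables, with weight $\vartheta$ in each. Poincaré's inequality in those variables gives $\|u_i-U_i\|_1\le Ce$.

For distinct $i,j\le3$, replace $\partial_iu_i$ by $\partial_ju_j$ in the formula for $U_i'$, integrate by parts, and replace $u_j$ by $U_j$. This gives $\|U_i'-s_j\|_1\le Ce$, where $s_j=-\int U_j\vartheta'$. The three numbers $s_j$ thus differ by at most $Ce$, and (20) follows.

Multiply $u-sJx-b$ by a cut-off function equal to 1 on $\frac12R$, and apply the weak type estimate for (12). Together with Chebyshev's inequality, this yields a point of $\frac12R$ where both $|\nabla u-sJ|$ and $d_K(\nabla u)$ are at most $Ce$. So (20) remains true with some $A\in K$ in place of $sJ$.

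Now apply Lemma 2.1 to $u-Ax-b$ with $\delta=1/2$, and use (18) for the resulting $z$. We obtain

$$\int_{\frac12R}|\nabla u-A|\le C\int_Rd_K(\nabla u).\tag{21}$$

By scaling, (21) holds on every cube, with the same $C$.

*Step 4: the estimate on $\Omega$.* A Lipschitz domain satisfies the Boman chain condition (see [6]). That is, it is covered by cubes $I$ whose doubles lie in $\Omega$ and have bounded overlap, and each $I$ is joined to a fixed cube $I_0$ by a chain of distinct cubes with two properties. Consecutive cubes share a fixed fraction of the volume of each, and $I\subset CI'$ for every $I'$ in the chain.

Let $e_I=\int_{2I}d_K(\nabla u)$ and choose $A_I$ by (21). Then

$$\sum_I|I|\,|A_I-A_{I_0}|\le C\sum_{I'}\frac{e_{I'}}{|I'|}\sum_{I\subset CI'}|I|\le C\sum_{I'}e_{I'}\le C\int_\Omega d_K(\nabla u).$$

Together with (21), this proves (2) with $A=A_{I_0}$. ■

## 6 Applications to some classes of constraints

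We keep the standing assumptions of Section 2. For several common classes, Theorem 4.1 gives a complete answer.

**Corollary 6.1** *(a) A closed convex set satisfies (1) if and only if it has the form $A+L_W$.*

*(b) A compact connected set satisfies (1) if and only if it is a point.*

*(c) A compact set satisfying (1) contains no two matrices whose difference has rank one. In particular, for $m=1$ it is a point.*

**Proof.** A set of Hausdorff dimension zero is totally disconnected. This and Example 2.1 give (b). They also give (a), since $K^\sharp=K$ for convex $K$. For (c), the segment between two such matrices would lie in $K^\sharp$. ■

**Example 6.1** *The estimate (1) fails for $|\nabla u|\le1$, for the eikonal constraint $|\nabla u|=1$, for $\nabla u\in O(n)$, and for every finite union of wells $SO(n)A_i$ with invertible $A_i$. Restricting (1) to maps with small residual does not help, since for compact $K$ it is automatic when the residual is bounded away from zero.*

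For planar maps, the two estimates (1) and (2) are equivalent on compact sets.

**Corollary 6.2** *If $m=n=2$ and a compact set $K$ satisfies (1), then all solutions are affine, (2) holds, and $K$ is countable.*

**Proof.** Kirchheim and Székelyhidi [19] proved that the essential range of the gradient of a Lipschitz map from a planar domain into $\mathbf R^2$ has a connected rank-one convex hull. For $v\in\mathcal S(K)$ this hull lies in $K^\sharp$, which is totally disconnected. So $v$ is affine, and Theorem 5.1(a) applies. ■

Call a compact set $K$ *incompatible* if every sequence with $d_K(\nabla u_j)\to0$ in $L^1$ on a cube has a subsequence whose gradients converge in $L^1$ to a constant. The sufficiency part of the last corollary is a transition layer argument of the kind used by Ball and James [5].

**Corollary 6.3** *Let $\Omega$ be a cube. A compact semialgebraic set satisfies (2) if and only if it is finite and incompatible.*

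**Proof.** Clearly (2) implies incompatibility. By Theorem 4.1 it also implies dimension zero, and a semialgebraic set of dimension zero is finite.

Conversely, define the phase of $x$ to be a point of $K$ nearest to $\nabla u(x)$, with ties broken in a fixed order. Let $\gamma=2^{-n-1}$. By incompatibility and scaling, there is $c>0$ such that one phase occupies a fraction greater than $1-\gamma$ of any cube on which the mean of $d_K(\nabla u)$ is less than $c$.

If the mean on $\Omega$ is at least $c$, then (2) is immediate. Otherwise let $A$ be the dominant phase of $\Omega$. Almost every point of another phase lies in a maximal dyadic cube where the phases other than $A$ occupy a fraction at least $\gamma$. By maximality this fraction is less than $1/2$. No phase dominates such a cube, so the mean of $d_K(\nabla u)$ on it is at least $c$.

The phases other than $A$ therefore have measure at most $c^{-1}\int_\Omega d_K(\nabla u)$. This gives (2) with $\kappa=1+\operatorname{diam}K/c$. ■
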